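# On the Best Order of Consistency for Densities with Given Marginals

Claude

*Autonomous unpublished manuscript*

Suppose that the one-dimensional marginals of a density $p\in L_2(R^s)$, $s\ge2$, are prescribed, and that $p$ is estimated from $n$ independent observations with the kernel that is optimal for it. We ask how small the mean integral square error can be made by the choice of the dependence between the coordinates.

A lower bound is proved for arbitrary marginals. Under regularity conditions it is attained in order, by one density for all $n$, in two cases: rapidly decreasing characteristic functions with two-sided tails, and algebraically decreasing integrable characteristic functions with power tails. In particular, Cauchy marginals admit a joint density with error of order $1/n$, which is smaller than the error for each marginal. For normal marginals no dependence improves the order given by independence.

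## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent observations with density $p\in L_2(R^s)$ and characteristic function $f$. Among the estimators $n^{-1}\sum_k K_n(x-X_k)$, $K_n\in L_2$, the smallest mean integral square error is

$$I_n^*(p)=\frac1{(2\pi)^s}\int_{R^s}\frac{|f|^2(1-|f|^2)}{1+(n-1)|f|^2}\,dt \tag{1}$$

(see [1], [2]). The minimizing kernel depends on $p$.

For a given $p$, the behaviour of (1) was studied in [1] for $s=1$ and in [2] for $s=2$. The order $1/n$ for characteristic functions with bounded support is treated in [3], [4], [5]. A multivariate estimator which selects the frequencies from the data is given in [6].

The first two examples of [2] are the product and the spherical Cauchy densities. They have the same marginals, and $nI_n^*/\ln^2n$ tends to $1/(8\pi^2)$ and $1/(16\pi)$, respectively. The third example has normal marginals and gives the order $\ln n/n$ for every correlation $r$ with $|r|<1$. These examples suggest the following question, which we have not found in the literature.

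*Among all densities with given marginals, what is the best order of $I_n^*$, and does independence attain it?*

Fix $s\ge2$ and densities $p_1,\dots,p_s$ on the line, with characteristic functions $f_1,\dots,f_s$. Let $\Pi$ be the set of densities in $L_2(R^s)$ with these marginals. Put $d=s-1$ and

$$J_n=\inf_{p\in\Pi}I_n^*(p).$$

We measure the tails and the smoothness of the marginals by the nondecreasing functions

$$R_j(u)=\min\Big\{r\ge0:\int_{|x|>r}p_j\,dx\le e^{-u}\Big\},\qquad T_j(u)=\operatorname{mes}\{t:|f_j(t)|>e^{-u}\}.$$

Both are positive and finite for $u>0$, and $T_j(u)=0$ for $u\le0$. Denote

$$\Phi(L)=\sum_{i=1}^s\int_{[1,L]^d}T_i\Big(\min_{j\ne i}u_j\Big)\prod_{j\ne i}\frac{du_j}{R_j(u_j)}. \tag{2}$$

For $s=2$ this is $\int_1^L(T_1/R_2+T_2/R_1)\,du$.

Theorem 1 is a lower bound for $J_n$ which needs no assumptions. Theorem 2 shows that, under conditions (a), (b) of Section 3, the exact order of $J_n$ is $\Phi(\ln n)/n$. Thus the roughness of one marginal can be compensated by the tails of the others. Theorem 3 gives the exact order under conditions (c), (d) of Section 4, which describe algebraic decrease. We determine orders only, not asymptotic constants.

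We write $\hat g(t)=\int e^{itx}g(x)\,dx$ and call the support of $\hat g$ the *spectrum* of $g$. The letters $c,C$ denote positive constants which may depend on the marginals. The sign $\asymp$ means that the ratio of the two sides lies between two such constants for large values of the argument.

## 2. A LOWER BOUND FOR $J_n$

**Theorem 1.** *There is a constant $c_s>0$, depending only on $s$, such that for arbitrary marginal densities and $n\ge8$*

$$nJ_n\ge c_s\sum_{i=1}^s\int_{[1,\frac12\ln n]^d}T_i\Big(\min_{j\ne i}u_j-5d\Big)\prod_{j\ne i}\frac{du_j}{R_j(u_j)}. \tag{3}$$

The proof rests on two lemmas. Put $V_n(p)=\int\min(1,n|f|^2)\,dt$.

**Lemma 1.** *For every $s\ge1$ and every density $p\in L_2(R^s)$,*

$$\tfrac1{48}V_n(p)\le(2\pi)^s\,nI_n^*(p)\le V_n(p).$$

Proof. Put $y=|f|^2$. The quotient $ny/(1+(n-1)y)$ lies between $\frac12\min(1,ny)$ and $\min(1,ny)$. This gives the upper bound, and also

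$$(2\pi)^snI_n^*\ge V'/16,\qquad V'=\int_{y\le7/8}\min(1,ny)\,dt .$$

The set $E=\{y>7/8\}$ has finite measure. Since $y$ is a real characteristic function, $1-y(2t)\le4(1-y(t))$. Hence $1/2<y\le7/8$ on $2E\setminus E$, a set of measure at least $\operatorname{mes}E$. It follows that $\operatorname{mes}E\le2V'$ and $V_n\le3V'$. ∎

The next lemma is a version for level sets of Bang's inequality for quasianalytic functions [7]. Its interpolation step follows Nazarov, Sodin and Volberg [8, §4].

**Lemma 2.** *Let $g$ be a complex measurable function with $|g|\le p_j$, and let $|\hat g|\ge e^{-\lambda}$ at some point. Then, with $c_0=e^{-4}/80$,*

$$\operatorname{mes}\{|\hat g|>e^{-L}\}\ge c_0\int_{\lambda+5}^L\frac{du}{R_j(u)},\qquad L\ge\lambda+5 .$$

Proof. Decreasing $\lambda$, we may suppose that $\sup|\hat g|=e^{-\lambda}$. Put $G=e^\lambda\hat g$ and $r(v)=R_j(\lambda+v)$. Let $m\ge1$ be an integer, let $|G(t_0)|\ge e^{-m}$, and put $\ell=e^{-4}m/r(5m)$. We claim that the closed set

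$$Z=\{t\in[t_0,t_0+\ell]:|G(t)|\le e^{-5m}\}$$

has measure less than $\ell/4$.

Otherwise $Z$ contains points $z_1<\dots<z_m$ with gaps at least $\ell/(4m)$. Let $H$ be the Fourier transform of the restriction of $e^\lambda g$ to $|x|\le r(5m)$. Then $|G-H|\le e^{-5m}$, so that $|H|\le2$ and $|H(z_k)|\le2e^{-5m}$. Bernstein's inequality for functions of exponential type gives $|H^{(m)}|\le2r(5m)^m$.

The moduli of the Lagrange basis polynomials for these nodes have, at $t_0$, a sum not exceeding

$$\sum_{k=1}^m\frac{(4m)^{m-1}}{(k-1)!\,(m-k)!}=\frac{(8m)^{m-1}}{(m-1)!}\le\frac{(8e)^m}8 .$$

The interpolation remainder is at most $2(r(5m)\ell)^m/m!\le2e^{-3m}$. Therefore

$$|G(t_0)|\le e^{-5m}+\tfrac14(8e)^me^{-5m}+2e^{-3m}<e^{-m},$$

a contradiction.

Thus $\{|G|>e^{-5m}\}$ occupies measure at least $\ell/4$ in the left half of $[t_0,t_0+\ell]$ and contains a point of the right half. From that point we can repeat the argument with $5m$ in place of $m$. We start with $m=1$. The successive left halves do not overlap, so

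$$\operatorname{mes}\{|G|>e^{\lambda-L}\}\ge\frac{e^{-4}}{20}\sum_{k\ge1,\ 5^k\le L-\lambda}\frac{5^k}{r(5^k)}\ge c_0\int_5^{L-\lambda}\frac{dv}{r(v)}.\qquad∎$$

Proof of Theorem 1. Let $p\in\Pi$ and $L=\frac12\ln n$. By Lemma 1, it suffices to bound the measure of $\Omega=\{|f|>e^{-L}\}$ from below by a multiple of each term of (3). Take $i=s$, and fix $t_s$ such that $\lambda=-\ln|f_s(t_s)|$ satisfies $\lambda+5d<L$.

Consider the measures $du/R_j(u)$, $j\le d$, on $[\lambda+5d,L]$, with total masses $\omega_j$. After renumbering them, there are points $\lambda+5d=v_0<v_1<\dots<v_d=L$ such that

$$\int_{v_{j-1}}^{v_j}\frac{du}{R_j(u)}\ge\frac{\omega_j}d .$$

This is the moving knife procedure of fair division. Increase $v_1$ until some measure gives $[v_0,v_1]$ the fraction $1/d$ of its mass, remove that measure, and continue. Each remaining measure loses at most the fraction $1/d$ at each step.

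Put $\lambda_j=v_j-5(d-j)$, so that $\lambda_0=\lambda$ and $\lambda_d=L$. The interval $[\lambda_{j-1}+5,\lambda_j]$ is $[v_{j-1},v_j]$ shifted to the left. Since $R_j$ is nondecreasing, its mass is also at least $\omega_j/d$.

As a function of $t_j$ alone, $f$ is the Fourier transform of a function dominated in modulus by $p_j$. Suppose that

$$|f(t_1,\dots,t_{j-1},0,\dots,0,t_s)|\ge e^{-\lambda_{j-1}},$$

which is true for $j=1$. By Lemma 2, $|f(t_1,\dots,t_j,0,\dots,0,t_s)|>e^{-\lambda_j}$ on a set of $t_j$ of measure at least $c_0\omega_j/d$. By Fubini's theorem, the section of $\Omega$ at $t_s$ has measure at least $(c_0/d)^d\,\omega_1\cdots\omega_d$.

Write this product as an integral over $u_1,\dots,u_d$ and integrate over $t_s$. The set of $t_s$ with $\lambda+5d<\min u_j$ has measure $T_s(\min u_j-5d)$, and (3) follows. ∎

We record two facts for later use. Lemma 2 with $g=p_j$ and $\lambda=0$ gives

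$$U_j(L):=\int_1^L\frac{du}{R_j(u)}\le CT_j(L),\qquad L\ge1. \tag{4}$$

Further, if the sets $S_m$ increase and $|f|\le\eta_m$ outside $S_m$, where $\eta_m\to0$, then

$$V_n(p)\le\operatorname{mes}S_m+n\sum_{l\ge m}\eta_l^2\operatorname{mes}(S_{l+1}\setminus S_l). \tag{5}$$

## 3. ASYMPTOTIC BEHAVIOUR OF $J_n$: RAPID DECREASE

In this section we suppose that, for some constant $C_0$, all $j$ and all $u\ge1$,

(a) $p_j(x)\ge e^{-C_0u}$ for $|x|\le2R_j(u)$,

(b) $|f_j(t)|\le e^{-2u}$ for $|t|\ge C_0T_j(u)$.

For a positive continuous density, (a) holds if $-\ln p_j(x)\asymp|x|^\alpha$ or $p_j(x)\asymp|x|^{-1-\alpha}$ as $|x|\to\infty$, where $\alpha>0$. Then $R_j(u)\asymp u^{1/\alpha}$ or $R_j(u)\asymp e^{u/\alpha}$, respectively. Condition (b) holds if $-\ln|f_j(t)|\asymp|t|^\beta$ with $\beta>0$, and then $T_j(u)\asymp u^{1/\beta}$.

**Theorem 2.** *Let the marginals satisfy (a) and (b). Then there is a density $p^0\in\Pi$, not depending on $n$, such that*

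$$I_n^*(p^0)\asymp J_n\asymp\frac{\Phi(\ln n)}n .$$

Condition (b) gives the first of the inequalities

$$T_j(2u)\le2C_0T_j(u)\quad(u\ge1),\qquad\Phi(2L)\le C\Phi(L)\quad(L\ge2). \tag{6}$$

The substitution $u_j=2v_j-1$ in (2) then gives $\Phi(2L-1)\le C\Phi(L)$, and hence the second. By (b) and (6) the $f_j$ are integrable, so we may take the $p_j$ bounded and continuous.

By (a), the mass of $p_j$ on $|x|>\frac32R_j(u)$ is at least $R_j(1)e^{-C_0u}$. Hence $R_j(Cu)\ge\frac32R_j(u)$ for $u\ge1$. We can therefore fix an integer $D\ge\max(4,C_0)$ such that $R_j(Du)\ge2R_j(u)$ for all $j$ and $u\ge1$. Denote

$$\varepsilon_k=\exp(-D^k),\quad\tau_{jk}=T_j(D^k),\quad w_{jk}=\frac{D^k}{R_j(D^k)},\quad W_j(k,m)=\sum_{l=k}^mw_{jl}.$$

Note that $\varepsilon_{k+1}\le\varepsilon_k^4$ and $\sum_{l\ge k}\varepsilon_l\le2\varepsilon_k$. From (6), the monotonicity of $R_j$, and (4),

$$\tau_{jk}\le C\tau_{j,k-1},\qquad w_{jk}\le2\int_{D^{k-1}}^{D^k}\frac{du}{R_j(u)},\qquad W_j(1,k)\le C\tau_{jk}\qquad(k\ge1). \tag{7}$$

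The density $p^0$ will pair each rough piece of one marginal with widely spread pieces of the others. Lemma 3 describes the pairing and Lemma 4 supplies the pieces.

**Lemma 3.** *For $k\ge k_0$, let $A_{jk}\ge0$ be functions with integrals $a_{jk}$, and let $q_{jk}$ be probability densities. Suppose that $\mu=1-\sum_{j,k}a_{jk}>0$ and that*

$$b_j=p_j-\sum_kA_{jk}-\sum_k\Big(\sum_{i\ne j}a_{ik}\Big)q_{jk}\ge0,\qquad j=1,\dots,s.$$

*Then the following density has the marginals $p_1,\dots,p_s$:*

$$p^0(x)=\mu^{-d}\prod_jb_j(x_j)+\sum_{i,k}A_{ik}(x_i)\prod_{j\ne i}q_{jk}(x_j). \tag{8}$$

Proof. Each $b_j$ has integral $\mu$. Integrating (8) over all variables except $x_j$, we obtain $b_j$ together with the two sums subtracted in its definition. ∎

**Lemma 4.** *Under (a) and (b) there are functions $A_{jk}\ge0$, probability densities $q_{jk}$ and numbers $\nu_{jk}$ such that*

$$p_j=\sum_{k\ge1}A_{jk}+\sum_{k\ge1}\nu_{jk}q_{jk},\qquad\int A_{j,k+1}\,dx\le2\varepsilon_k,\qquad c\,\varepsilon_{k+2}\le\nu_{jk}\le\varepsilon_{k+1}$$

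*for $k\ge1$. Moreover, for all $m\ge k\ge1$,*

$$|\hat q_{jk}(t)|\le C\varepsilon_m\quad\text{if }|t|>CW_j(k,m), \tag{9}$$

$$|\hat A_{jk}(t)|\le C\varepsilon_m\quad\text{if }|t|>C\big(\tau_{jk}+W_j(1,m)\big). \tag{10}$$

Proof. We omit the index $j$ and put $r_k=R(D^k)$. Then $r_{k+1}\ge2r_k$, and $p\ge\varepsilon_{k+1}$ on $|x|\le2r_k$. In particular, $4r_k\le1/\varepsilon_{k+1}$.

*Step 1: cut-off functions.* We use an infinite product of functions with bounded spectra, a device which goes back at least to Ingham [9].

Put $M=D^{k+5}$, and let $\kappa_k(x)$ be the probability density proportional to $(\sin y/y)^{2M}$, where $y=8x/r_k$. Its spectrum lies in $|t|\le Cw_k$. Its mass on $|x|\ge r_k/2$ is at most $4^{1-2M}(\sin1)^{-2M}\le e^{-M}=\varepsilon_{k+5}$.

Let $\chi_k$ be the convolution of $\kappa_k$ with the indicator of $|x|\le\frac32r_k$. Then $0\le\chi_k\le1$, $\int\chi_k=3r_k$, and

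$$1-\chi_k\le\varepsilon_{k+5}\ \text{ on }|x|\le r_k,\qquad\chi_k\le\varepsilon_{k+5}\ \text{ on }|x|\ge2r_k,\qquad\int_{|x|\ge2r_k}\chi_k\le3r_k\varepsilon_{k+5}.$$

Put $\psi_k=\prod_{l\ge k}\chi_l$. These functions increase with $k$, and $1-\psi_k\le2\varepsilon_{k+5}$ on $|x|\le r_k$. Hence $r_k\le\int\psi_k\le3r_k$.

For $m\ge k$, the function $\psi_{km}=\chi_k\cdots\chi_m$ has its spectrum in $|t|\le CW(k,m)$, and

$$0\le\psi_{km}-\psi_k\le\chi_m(1-\psi_{m+1}).$$

The second factor is at most $\varepsilon_{m+5}$ on $|x|\le2r_m$, because $2r_m\le r_{m+1}$. Outside this interval we use the bounds for $\chi_m$. This gives

$$\|\psi_{km}-\psi_k\|_\infty\le\varepsilon_{m+5},\qquad\|\psi_{km}-\psi_k\|_1\le7r_m\varepsilon_{m+5}\le\varepsilon_m. \tag{11}$$

So the densities $q_k=\psi_k/\int\psi_k$ satisfy (9).

*Step 2: a minorant of $p$.* Put $h=\sum_{k\ge1}\varepsilon_{k+2}\psi_k$. Given $x$, let $l\ge1$ be the least index with $|x|\le2r_l$. For $1\le k<l$ we have $\psi_k(x)\le\chi_{l-1}(x)\le\varepsilon_{l+4}$. Therefore

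$$h(x)\le\varepsilon_{l+4}+2\varepsilon_{l+2}\le\varepsilon_{l+1}\le p(x),$$

and $\rho=p-h$ is nonnegative.

*Step 3: approximation of $\rho$.* By (b) and (7),

$$\int_{|t|>C_0\tau_m}|f|\,dt\le\sum_{l\ge m}2C_0\tau_{l+1}\varepsilon_l^2\le C\varepsilon_m .$$

So $p$ differs uniformly by at most $C\varepsilon_m$ from a real function in $L_2$ with spectrum in $|t|\le C\tau_m$. The same is true of $h$: take $\sum_{k\le m}\varepsilon_{k+2}\psi_{km}$ and use (11) and (7).

Take $m=k+m_0$ with a sufficiently large fixed $m_0$. By (7) we obtain real, uniformly bounded functions $g_k\in L_2$, with spectra in $|t|\le C\tau_k$, such that

$$\|g_k-\rho\|_\infty\le\varepsilon_{k+4}.$$

*Step 4: the pieces.* With $g_0=\psi_0=0$, define

$$A_k=g_k\psi_k-g_{k-1}\psi_{k-1}+2\varepsilon_{k+3}\psi_k,\qquad k\ge1 .$$

Replacing $g_k$ and $g_{k-1}$ by $\rho$ changes the right side by at most $2\varepsilon_{k+3}\psi_k$. Hence

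$$0\le\rho\,(\psi_k-\psi_{k-1})\le A_k\le p\,(1-\psi_{k-1})+4\varepsilon_{k+3}\psi_k .$$

For $k\ge2$ this yields

$$\int A_k\,dx\le\varepsilon_{k-1}+2\varepsilon_{k+4}+12r_k\varepsilon_{k+3}\le2\varepsilon_{k-1}.$$

Since $g_k\psi_k\to\rho$ pointwise, summation gives the required representation of $p$, with

$$\nu_k=(\varepsilon_{k+2}-2\varepsilon_{k+3})\int\psi_k\,dx .$$

Here $\frac12r_1\varepsilon_{k+2}\le\nu_k\le3r_k\varepsilon_{k+2}\le\varepsilon_{k+1}$.

Finally, replace each nonzero $\psi_l$ in the definition of $A_k$ by $\psi_{lm}$. By (11) the change in $L_1$ is at most $C\varepsilon_m$, and the new function has its spectrum in $|t|\le C(\tau_k+W(1,m))$. This proves (10). ∎

Proof of Theorem 2. *Lower bound.* Let $L=\frac12\ln n\ge20d$. By (6), $T_i(u-5d)\ge cT_i(u)$ for $u\ge10d$. So Theorem 1 bounds $nJ_n$ from below by a multiple of the sum (2) taken over $[10d,L]^d$.

To pass to $[1,L]^d$, move every coordinate lying in $[1,10d)$ to the right by $10d$. This map is at most $2^d$-to-one, does not decrease $T_i(\min u_j)$, and changes each $R_j$ by a bounded factor. Hence $nJ_n\ge c\Phi(L)\ge c\Phi(\ln n)$.

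*Upper bound.* Apply Lemma 3 to the densities $q_{jk}$ of Lemma 4, with $A_{j,k+4}$ in the role of $A_{jk}$. Then $a_{jk}\le2\varepsilon_{k+3}$. If $k_0$ is large, we have $\mu>0$ and $\sum_{i\ne j}a_{ik}\le\nu_{jk}$ for $k\ge k_0$. Consequently

$$b_j=\sum_{k<k_0+4}A_{jk}+\sum_{k\ge1}\nu'_{jk}q_{jk},\qquad0\le\nu'_{jk}\le\nu_{jk},$$

and Lemma 3 applies. Let $f$ be the characteristic function of the resulting density $p^0$.

For $m\ge k_0+4$ and $1\le k\le m$, introduce the boxes

$$B_m=\{|t_j|\le W_j(1,m)\text{ for all }j\},$$

$$B_{ikm}=\{|t_i|\le\tau_{ik},\ |t_j|\le W_j(k,m)\text{ for }j\ne i\}.$$

Let $S_m$ be the union of $B_m$ and all $B_{ikm}$, dilated by a sufficiently large constant factor. The sets $S_m$ increase with $m$.

By (9), (10) and the bound for $\nu_{jk}$, we have $|\hat b_j(t_j)|\le C\varepsilon_m$ for $|t_j|>CW_j(1,m)$. So the transform of the first term of (8) is at most $C\varepsilon_m$ in modulus outside $S_m$.

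For a term with $k+4\le m$, the same bound holds outside the box

$$|t_i|\le C(\tau_{ik}+W_i(1,m)),\qquad|t_j|\le CW_j(k,m)\quad(j\ne i),$$

and this box lies in $2C(B_{ikm}\cup B_m)$. The remaining terms have total mass at most $C\varepsilon_m$. Thus

$$|f|\le Cm\,\varepsilon_m\quad\text{outside }S_m. \tag{12}$$

We now estimate the measure of $S_m$. Divide $(0,W_j(1,m)]$ into the intervals $(W_j(l+1,m),W_j(l,m)]$, of lengths $w_{jl}$, where $W_j(m+1,m)=0$. If $|t_j|$ lies in the interval with number $l_j$, then $|t_j|\le W_j(k,m)$ exactly when $k\le l_j$. Hence

$$\operatorname{mes}\bigcup_kB_{ikm}=2^s\Sigma_i,\qquad\Sigma_i=\sum_{1\le l_j\le m\ (j\ne i)}\tau_{i,\min l_j}\prod_{j\ne i}w_{jl_j}.$$

Next expand $\prod_jW_j(1,m)$, and sum first over an index $l_i$ which is smallest. The last inequality of (7) gives $\operatorname{mes}B_m\le C\sum_i\Sigma_i$. The first two inequalities of (7) give $\sum_i\Sigma_i\le C\Phi(D^m)$. Therefore

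$$\operatorname{mes}S_m\le C\Phi(D^m).$$

For large $n$, use (5) and (12) with the least $m$ such that $D^m\ge\ln n$. For $l\ge m$ we have $n\varepsilon_l\le1$, and $\Phi(D^{l+1})\le C^l$ by (6). Hence

$$V_n(p^0)\le C\Phi(D^m)+C\sum_ll^2C^l\varepsilon_l\le C\Phi(\ln n).$$

In particular $f\in L_2$, so $p^0\in\Pi$. Lemma 1 completes the proof. ∎

**Corollary.** *Let (a) and (b) hold.*

*(i) The following are equivalent: $J_n=O(1/n)$; $\Phi(\infty)<\infty$; the characteristic function of some $p\in\Pi$ vanishes outside a set of finite measure.*

*(ii) If all the marginals coincide, then the product density attains the order of $J_n$ if and only if $T_1\asymp U_1$, that is, if and only if the uncertainty inequality (4) is sharp in order.*

*(iii) Let $R_j(u)\asymp u^{1/\alpha}$ and $T_j(u)\asymp u^{1/\beta}$ for all $j$, where $\alpha,\beta>0$. Put $\gamma=1/\beta+(s-1)(1-1/\alpha)$. Then*

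$$nJ_n\asymp\begin{cases}(\ln n)^\gamma,&\gamma>0,\\ \ln\ln n,&\gamma=0,\\ 1,&\gamma<0.\end{cases}$$

Proof. (i) The sequence $V_n(p)$ increases to $\operatorname{mes}\{f\ne0\}$. Apply Lemma 1 and Theorem 2.

(ii) For the product density, $V_n\ge T_1^s(\ln n/(2s))$. An upper bound is given by (5) with $S_m=\{|f_1|>e^{-m}\}^s$, $\eta_m=e^{-m}$ and $m=\lceil\ln n\rceil$. By (6), these bounds show that $V_n\asymp T_1^s(\ln n)$. On the other hand, (4) gives

$$U_1^s(L)=s\int_{[1,L]^d}U_1(\min u_j)\prod_j\frac{du_j}{R_1(u_j)}\le C\Phi(L),\qquad\Phi(L)\le sT_1(L)U_1^d(L).$$

So $\Phi\asymp T_1^s$ exactly when $T_1\asymp U_1$.

(iii) Separating the smallest variable in (2), we have

$$\Phi(L)\asymp\int_1^Lv^{1/\beta-1/\alpha}\Big(\int_v^Lu^{-1/\alpha}\,du\Big)^{d-1}dv .$$

For $\alpha<1$, $\alpha=1$ and $\alpha>1$, the inner integral is at most a multiple of $v^{1-1/\alpha}$, $\ln(L/v)$ and $L^{1-1/\alpha}$, respectively. It has exactly this order for $v\le L/2$. In each case $\Phi(L)\asymp\int_1^Lv^{\gamma-1}dv$. ∎

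## 4. ASYMPTOTIC BEHAVIOUR OF $J_n$: ALGEBRAIC DECREASE

We now replace (a), (b) by the following conditions, in which $\alpha_j>0$ and $\beta_j>1$:

(c) $c\le(1+|x|)^{1+\alpha_j}p_j(x)\le C$ for all $x$;

(d) for large $|t|$, the function $f_j$ is infinitely differentiable, $|f_j(t)|\ge c|t|^{-\beta_j}$, and $|f_j^{(m)}(t)|\le C_m|t|^{-\beta_j-m}$ for all $m\ge0$.

**Theorem 3.** *Let the marginals satisfy (c) and (d), and put*

$$\gamma=\max_i\Big(\frac1{\beta_i}-\sum_{j\ne i}\frac1{\alpha_j}\Big).$$

*Then there is a density $p^0\in\Pi$, not depending on $n$, such that*

$$nI_n^*(p^0)\asymp nJ_n\asymp\begin{cases}n^{\gamma/2},&\gamma>0,\\ \ln n,&\gamma=0,\\ 1,&\gamma<0.\end{cases}$$

Proof. The right side has the order of $\sum_{1\le k\le\frac12\ln n}e^{\gamma k}$. For $u\ge1$ we have $R_j(u)\le Ce^{u/\alpha_j}$ and $T_j(u)\ge ce^{u/\beta_j}$. The lower bound follows on restricting the integrals in (3) to the cubes $[k,k+1]^d$ with $5d+1\le k\le\frac12\ln n-1$.

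For the upper bound we construct new pieces for Lemma 3, again omitting the index $j$. Take an even integer $N>1+\alpha$, and let $\kappa$ be the probability density proportional to

$$\int_{|x|}^\infty y\,(\sin y/y)^{N+2}\,dy .$$

It decreases in $|x|$ and lies between two positive multiples of $(1+|x|)^{-N}$. Its spectrum is bounded, since that of $\kappa'$ is.

Let $\theta$ be a smooth, real, even function with compact support, equal to $1$ near $0$. Put $\tau_k=e^{k/\beta}$, and define $g_k$ by $\hat g_k(t)=f(t)\theta(t/\tau_k)$. By (d), each derivative of $\tau_k^\beta f(\tau_kv)(1-\theta(v))$, including that of order zero, is bounded in $L_1$ uniformly for large $k$. Integration by parts gives

$$|p(x)-g_k(x)|\le C\tau_k^{1-\beta}\kappa(\tau_kx).$$

Put $M_k(x)=B\tau_k^{1-\beta}\kappa(\tau_kx)$ and $\varrho=e^{1/\beta-1}<1$. Then $M_{k+1}\le\varrho M_k$ and $\int M_k=Be^{-k}$. Choose $B$ so that $|p-g_k|\le\frac12(1-\varrho)M_k$ for large $k$. With $P_k=g_k-M_k$, we then have

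$$A_k:=P_{k+1}-P_k\ge0,\qquad\int A_k\,dx\le Be^{-k},$$

and the spectrum of $A_k$ lies in $|t|\le C\tau_k$. Since $M_k\le C\tau_k^{1-\beta}p$, for large $k_0$ we also have

$$\sum_{k\ge k_0}A_k=p-P_{k_0}\le2M_{k_0}\le p/2 .$$

Next put $r_k=(\delta e^k)^{1/\alpha}$ and $q_k(x)=r_k^{-1}\kappa(x/r_k)$. If $\delta e^{k_0}\ge1$, then splitting the sum at $r_k=1+|x|$ gives

$$\sum_{k\ge k_0}e^{-k}q_k(x)=\delta\sum_{k\ge k_0}r_k^{-1-\alpha}\kappa(x/r_k)\le C\delta\,p(x),$$

where $C$ does not depend on $\delta$ or $k_0$. Choose $\delta$ small and then $k_0$ large, for all marginals at once. The hypotheses of Lemma 3 are then satisfied.

The functions $b_j=P_{jk_0}-\sum_k(\sum_{i\ne j}a_{ik})q_{jk}$ have bounded spectra. The term $(i,k)$ of (8) has mass at most $Ce^{-k}$, and its spectrum lies in a box of volume at most $Ce^{\gamma k}$. Let $S_m$ be the union of these boxes for $k\le m$ and of the spectrum of the first term of (8).

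Outside $S_m$, the characteristic function of $p^0$ is at most $Ce^{-m}$ in modulus. Since $\gamma<1$, inequality (5) with $m=\lceil\frac12\ln n\rceil$ gives

$$V_n(p^0)\le C\sum_{k=1}^me^{\gamma k}+Cn\sum_{l\ge m}e^{(\gamma-2)l}\le C\sum_{k=1}^me^{\gamma k}.$$

Thus $p^0\in L_2$, and Lemma 1 completes the proof. ∎

## 5. EXAMPLES

**Example 1.** If the marginals satisfy (b) and have the power tails (c), then $R_j$ grows exponentially and $T_j$ at most polynomially. Hence $\Phi(\infty)<\infty$ and $J_n\asymp1/n$. This covers Student laws and symmetric stable laws of index less than $2$, in any combination.

For two Cauchy marginals there is an explicit construction. Pólya's representation [10] reads

$$e^{-|t|}=\int_0^\infty(1-|t|/y)_+\,ye^{-y}\,dy .$$

The mixing law has distribution function $G(y)=1-(1+y)e^{-y}$. Couple two such mixing variables in opposite order:

$$f(t_1,t_2)=\int_0^1\Big(1-\frac{|t_1|}{G^{-1}(v)}\Big)_+\Big(1-\frac{|t_2|}{G^{-1}(1-v)}\Big)_+dv .$$

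This is the characteristic function of a mixture of product densities, and both marginals are standard Cauchy. It is nonzero exactly on the set

$$S=\{G(|t_1|)+G(|t_2|)<1\}.$$

The area of $S$ is finite, because $G(y)\sim y^2/2$ at zero and $1-G$ decreases exponentially. By (1),

$$nI_n^*\to\frac1{4\pi^2}\int_S(1-f^2)\,dt<\infty .$$

The kernel whose Fourier transform is the indicator of $S$ is even unbiased.

For comparison, the two densities of [2] with these marginals give the order $\ln^2n/n$, and a single marginal gives $\ln n/n$. There is no contradiction, since integrating out a coordinate is not a bounded operation in $L_2$.

**Example 2.** Let all marginals be proportional to $\exp[-(1+x^2)^{\alpha/2}]$, where $0<\alpha<2$. If $Z$ is a positive stable variable with $Ee^{-yZ}=\exp(-y^{\alpha/2})$, then

$$f_j(t)=c\,E\big[Z^{-1/2}\exp(-Z-t^2/(4Z))\big].$$

This is at most $Ce^{-|t|}$. Restriction to $|t|\le Z\le2|t|$ shows that it is at least $e^{-3|t|}$ for large $|t|$. So part (iii) of the Corollary applies with $\beta=1$:

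$$nJ_n\asymp\begin{cases}(\ln n)^{s-(s-1)/\alpha},&\alpha>1-1/s,\\ \ln\ln n,&\alpha=1-1/s,\\ 1,&\alpha<1-1/s.\end{cases}$$

Independence gives $nI_n^*\asymp(\ln n)^s$ throughout. For the hyperbolic law, $\alpha=1$, the best order of the error is $\ln n/n$ in every dimension.

**Example 3.** For normal marginals $\alpha=\beta=2$, and

$$J_n\asymp(\ln n)^{s/2}/n .$$

Here independence attains the best order. In particular, no bivariate density with normal marginals improves the order $\ln n/n$ found in Example 3 of [2].

**Example 4.** Let all marginals have the Linnik law, $f_j(t)=(1+|t|^\alpha)^{-1}$ with $1<\alpha<2$. This is the law of $Y^{1/\alpha}Z$, where $Y$ is exponential and $Z$ is an independent symmetric stable variable of index $\alpha$. Conditions (c), (d) hold with $\alpha_j=\beta_j=\alpha$.

For a single marginal, $I_n^*\asymp n^{-1+1/(2\alpha)}$. Theorem 3 gives $J_n\asymp\ln n/n$ for $s=2$ and $J_n\asymp1/n$ for $s\ge3$. Thus a joint density can gain a power of $n$ over each of its marginals.

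**Example 5.** Condition (a) cannot be omitted from Theorem 2. Let $s=2$, and let both marginals be the positive stable law of index $1/2$. Then (b) holds and $\Phi(\infty)<\infty$.

For every $p\in\Pi$ and every $t_1$, however, $f(t_1,\cdot)$ is the continuous boundary value of a bounded analytic function in the upper half-plane. It is nonzero at $0$, and therefore nonzero almost everywhere. By Lemma 1, $nI_n^*(p)\to\infty$ for every $p\in\Pi$.

## REFERENCES

[1] G. S. Watson, M. R. Leadbetter: On the estimation of the probability density I. Annals of Mathematical Statistics *34* (1963), 480–491.

[2] M. A. Mirzachmedov, Sh. A. Chashimov: On some properties of estimators of a probability density. Kybernetika *9* (1973), No. 4.

[3] K. B. Davis: Mean integrated square error properties of density estimates. Annals of Statistics *5* (1977), 530–535.

[4] I. A. Ibragimov, R. Z. Khasminskii: Estimation of distribution density belonging to a class of entire functions. Theory of Probability and its Applications *27* (1982), 551–562.

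[5] J. E. Chacón, J. Montanero, A. G. Nogales: A note on kernel density estimation at a parametric rate. arXiv:1111.4542.

[6] S. Ammous, J. Dedecker, C. Duval: Adaptive directional estimator of the density in $R^d$ for independent and mixing sequences. arXiv:2305.13572.

[7] Th. Bang: The theory of metric spaces applied to infinitely differentiable functions. Mathematica Scandinavica *1* (1953), 137–152.

[8] F. Nazarov, M. Sodin, A. Volberg: Lower bounds for quasianalytic functions, I. How to control smooth functions? arXiv:math/0208233.

[9] A. E. Ingham: A note on Fourier transforms. Journal of the London Mathematical Society *9* (1934), 29–32.

[10] G. Pólya: Remarks on characteristic functions. In: Proceedings of the Berkeley Symposium on Mathematical Statistics and Probability. Berkeley 1949, 115–123.
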